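# Basis selection for smoothing splines via perturbed lattices: how far must the knots move?

Claude

*Autonomous unpublished manuscript*

**Summary**

Rotated lattices are used to select basis functions for smoothing splines because they are evenly spread over the domain and along each axis. The selected knots are data points, so they lie only near the lattice. This study asks whether they should lie nearer. We treat bivariate tensor product splines of order $m$, under a condition on the lattice that holds for almost every rotation. If $n$ knots are displaced at random by about $n^{-1/2-\tau}$, the worst-case $L_2$ interpolation error is at most $n^{-m+\ell_m(\tau)+o(1)}$. The loss $\ell_m$ is explicit and piecewise linear, and its initial slope involves Ramanujan's $Q$-function. For $m\le 7$ the exponent is exact, and no other displacement of the same size improves it. For these orders, and covariate densities bounded above and below, we also find how many basis functions are needed to keep the full-basis rate. For cubic splines the threshold is $N^{1/5}$ when a random observation is taken from each Voronoi cell, but $N^{9/25}$ when the observation nearest to the center is taken.

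**KEYWORDS:** Aliasing, Basis selection, Projective uniformity, Rotated lattice, Smoothing spline

## 1 | INTRODUCTION

Suppose that $N$ observations follow

$$y_i=\eta_0(x_i)+\epsilon_i,\qquad x_i\in[0,1]^p,\quad i=1,\dots,N. \tag{1}$$

A smoothing spline estimates $\eta_0$ by minimizing

$$N^{-1}\sum_{i=1}^N\{y_i-\eta(x_i)\}^2+\lambda J(\eta), \tag{2}$$

where $J$ measures roughness (Gu 2013). Basis selection keeps only the kernel functions attached to $n$ covariates, called knots. This lowers the cost from $O(N^3)$ to $O(Nn^2)$.

Several selection rules are available. Gu and Kim (2002) drew knots at random, and Rudi, Camoriano, and Rosasco (2015) gave sharper bounds for that choice. Meng, Zhang, Zhang, Zhong, and Ma (2020) took the observations nearest to a space-filling design. Diao, Ai, Tian, and Yu (2023) proposed rotated lattice-based basis selection (RBS), which uses the designs of He (2017) to improve projective uniformity. RBS draws one observation at random from each Voronoi cell. This blurs the fine spacing of the projected lattice, so it is tempting to take the observation nearest to each center instead. We ask how the distance between knots and centers affects the estimator.

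The two extremes are understood for interpolation in Sobolev spaces of mixed smoothness $m$. Random points attain the rate $n^{-m}$ up to logarithms (Krieg & Ullrich 2021). Rank-1 lattices cannot beat $n^{-m/2}$, because two low frequencies agree on the lattice (Byrenheid, Kämmerer, Ullrich, & Volkmer 2017). Known remedies combine several lattices or several shifted copies (Kämmerer & Volkmer 2019; Cai, Dick, & Goda 2025; Du & Dick 2026). Jitter is a classical remedy for aliasing (Cook 1986), and node perturbations have recently been analyzed for Fourier Gram matrices (Wind-Andersen 2026) and spherical cubature (Wu 2026). We know of no result giving the approximation rate between the two extremes.

We make three contributions. The first two concern $p=2$ and almost every rotation. Firstly, we bound the interpolation error at every polynomial displacement scale, with the exact exponent for $m\le7$. The usual pair of aliased frequencies does not give this exponent in general, and longer chains are needed. Secondly, for covariate densities bounded above and below, we find the threshold for the number of basis functions. For nearest-point selection it is $N^{(4m+1)/(2m+1)^2}$ for every $m$, against $N^{1/(2m+1)}$ for RBS. Thirdly, for every $p\ge2$ and every rotation, confining the knots to a polynomially small part of each cell worsens the interpolation rate.

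Section 2 fixes the spline model. Section 3 gives the selection rule and the main results, Section 4 works out examples, and Section 5 concludes. The proofs follow the references as supplementary materials.

## 2 | TENSOR PRODUCT SPLINES AND THEIR BASIS SELECTION

Fix an integer $m\ge1$, where $m=2$ gives cubic splines. Equip $W_2^m[0,1]$ with the usual inner product

$$\sum_{a<m}\int f^{(a)}\int g^{(a)}+\int f^{(m)}g^{(m)},$$

and let $\mathcal H$ be its $p$-fold tensor product. Except in Proposition 2, $p=2$. Let $\mathcal N_J$ be the polynomials of degree less than $m$ in each variable. The penalty $J(\eta)$ is the squared distance from $\eta$ to $\mathcal N_J$, and $G_J$ is the reproducing kernel of $\mathcal N_J^\perp$. Given knots $x_i^*$, the estimator $\tilde\eta$ minimizes (2) over

$$\mathcal H_S=\mathcal N_J\oplus\operatorname{span}\{G_J(x_i^*,\cdot)\}.$$

Write $\|\cdot\|$ for the $L_2$ norm and $\Lambda(g)=\int g^2f_X$, where $f_X$ is the covariate density. With all $N$ basis functions, the estimator attains the minimax rate $(\log N/N)^{2m/(2m+1)}$ (Lin 2000). The worst-case error of kernel interpolation at the knots is

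$$e_n=\sup\{\|f\|:\ \|f\|_{\mathcal H}\le1,\ f(x_i^*)=0\text{ for all }i\}.$$

We write $A\lesssim B$ if $A\le CB$ for a constant $C$. We write $A\preceq B$ if, for every $\varepsilon>0$, $A\le n^\varepsilon B$ for large $n$. For random quantities this is required with probability tending to one.

## 3 | BASIS SELECTION USING PERTURBED LATTICES

### 3.1 | Rotated lattices

Let $\Gamma$ be a fixed lattice of unit cell volume, let $L_0=n^{-1/p}\Gamma$, and let $L$ be any translate of $L_0$. The points $c_i$ of $L\cap[0,1]^p$ are the centers, and there are $n\{1+o(1)\}$ of them. The cell $V_i$ consists of the points of $[0,1]^p$ whose nearest center is $c_i$. Cells have diameter of order $n^{-1/p}$ and volume of order $1/n$.

### 3.2 | The selection algorithm

The rule depends on a search radius $\varrho\ge0$.

*Step 1.* Assign each covariate to its cell.

*Step 2.* In each non-empty cell $V_i$, draw $x_i^*$ uniformly from the covariates within distance $\varrho$ of $c_i$. If there is none, take the covariate in $V_i$ nearest to $c_i$.

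*Step 3.* Minimize (2) over $\mathcal H_S$.

The choice $\varrho=1$ is RBS without its adjustment of the cell count. The choice $\varrho=0$ is nearest-point selection.

### 3.3 | Theoretical analysis

We use three conditions.

**Condition 1.** For every $\varepsilon>0$, $\inf\{|v|^\varepsilon|v_1v_2|:v\in\Gamma\setminus\{0\}\}>0$.

**Condition 2.** The covariates are i.i.d., with $f_X$ bounded away from zero and infinity. The errors are i.i.d., independent of the covariates and knots, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Condition 3.** Let $\delta=n^{-1/2-\tau}$ with $\tau\ge0$ fixed. With probability tending to one, $\max_i|x_i^*-c_i|\le\delta\log n$. The knots are independent given some $\sigma$-field $\mathcal F$. On an $\mathcal F$-event of probability tending to one, the conditional density of each $x_i^*$ is at most $C\delta^{-2}$, and at least $c\delta^{-2}$ on $\{x\in[0,1]^2:|x-c_i|\le c\delta\}$.

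Condition 1 expresses projective uniformity, since it separates the centers by $n^{-1-o(1)}$ in each coordinate. It holds for almost every rotation of any lattice. Indeed, the angles for which $|v_1v_2|<|v|^{-\varepsilon}$ have measure $O(|v|^{-2-\varepsilon})$, which is summable over $v$. It also holds for the hexagonal generator of Diao et al. (2023), where $v_1v_2$ is proportional to $i^2-4ij+j^2$ with integers $i,j$. Condition 3 describes the output of the algorithm.

**Proposition 1.** *Assume Condition 2. Let $n\asymp N^\nu$ with $0<\nu<1$, and $\varrho=N^{-\beta}$ with $0\le\beta\le\infty$. Then Condition 3 holds with*

$$\tau=\max\{0,\ \min(\beta,1/2)/\nu-1/2\}. \tag{3}$$

Put $P_j=\prod_{i=1}^{j-1}(1-i/m)$, $Q_0=0$ and $Q_s=P_1+\dots+P_s$. The number $Q_m$ is Ramanujan's $Q$-function at $m$ (Flajolet, Grabner, Kirschenhofer, & Prodinger 1995). Define

$$\ell_m(\tau)=\max_{1\le s\le m}\ \min\Big\{\frac{m}{2Q_s},\ \frac{\tau}{Q_{s-1}/m+P_s/s}\Big\}. \tag{4}$$

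Our lower bounds need

$$(m-1)\,\ell_m(\tau)\le2m\tau. \tag{5}$$

The last denominator in (4) decreases in $s$ to $Q_m/m$. Hence $\ell_m(\tau)\le m\tau/Q_m$, with equality for $\tau\le1/2$. For $m=1,\dots,7$, $Q_m$ is at least $1, 1.5, 1.88, 2.21, 2.51, 2.77, 3.01$, so $m-1\le2Q_m$. Thus **(5) holds for all $\tau$ when $m\le7$**.

**Theorem 1.** *Assume Condition 1.*

*(i) Under Condition 3, $e_n\preceq n^{-m+\ell_m(\tau)}$.*

*(ii) If (5) holds, then $e_n\succeq n^{-m+\ell_m(\tau)}$ for all knots with $\max_i|x_i^*-c_i|\le n^{-1/2-\tau}\log n$.*

The $s$-th term of (4) comes from $2s$ mutually aliased frequencies. A combination of them vanishes to order $s$ along both axes at every center, so nearby knots barely detect it.

A large $e_n$ does not by itself imply a large estimation error, so the next result needs a further argument. Let $R(\lambda)$ be the supremum over $\|\eta_0\|_{\mathcal H}\le1$ of the expectation of $\Lambda(\tilde\eta-\eta_0)$, given the covariates and knots.

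**Theorem 2.** *Assume Conditions 1–3 and $n\asymp N^\nu$ with $0<\nu<1$.*

*(i) If $\nu\{m-\ell_m(\tau)\}>m/(2m+1)$ and $\lambda\asymp(\log N/N)^{2m/(2m+1)}$, then $R(\lambda)=O_P(\lambda)$. Moreover, $(\Lambda+\lambda J)(\tilde\eta-\eta_0)=O_P(\lambda)$ for every $\eta_0\in\mathcal H$.*

*(ii) If $\nu\{m-\ell_m(\tau)\}<m/(2m+1)$, $\nu\ne1/(2m+1)$ and (5) holds, then for some $c>0$, with probability tending to one,*

$$\inf_{\lambda>0}R(\lambda)\ge N^{-2m/(2m+1)+c}.$$

In higher dimensions we can locate the scale at which the loss begins.

**Proposition 2.** *Let $p\ge2$ and let $\Gamma$ be arbitrary. One independent uniform point per cell gives $e_n\preceq n^{-m}$. If $\tau>0$ and $\max_i|x_i^*-c_i|\le n^{-1/p-\tau}$, then*

$$e_n\gtrsim n^{-m+\min(\tau,\ m\lfloor p/2\rfloor/p)}.$$

## 4 | EXAMPLES

With $\tau$ given by (3), the quantity $\nu\{m-\ell_m(\tau)\}$ increases strictly in $\nu$. Let $\nu^*$ be the value at which it equals $m/(2m+1)$. It separates the two cases of Theorem 2.

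### 4.1 | Cubic splines

For $m=2$, formula (4) gives

$$\ell_2(\tau)=\max\{\min(4\tau/3,\,2/3),\ \min(\tau,1)\}.$$

The resulting thresholds are in Table 1.

**Table 1** Threshold exponent for bivariate cubic splines with search radius $N^{-\beta}$.

| $\beta$ | $[0,\frac1{10}]$ | $[\frac1{10},\frac3{10}]$ | $[\frac3{10},\frac7{20}]$ | $[\frac7{20},\frac12]$ | $[\frac12,\infty]$ |
|---|---|---|---|---|---|
| $\nu^*$ | $\frac15$ | $\frac3{20}+\frac\beta2$ | $\frac3{10}$ | $\frac4{25}+\frac{2\beta}5$ | $\frac9{25}$ |

Across the table, the fitting cost $Nn^2$ rises from about $N^{1.4}$ to about $N^{1.72}$. Displacements no larger than the projected spacing $1/n$ have $\tau\ge1/2$. Keeping that spacing therefore raises the threshold to at least $N^{3/10}$.

### 4.2 | Nearest-point selection

RBS has $\tau=0$, so $\nu^*=1/(2m+1)$. For nearest-point selection, $\tau=1/(2\nu)-1/2$, and

$$\nu^*=\frac{4m+1}{(2m+1)^2}\qquad\text{for every }m\ge1.$$

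To check this, note that $\nu\le(4m+1)/(2m+1)^2$ means $\tau\ge2m^2/(4m+1)$. For $m\ge2$ this exceeds $m/(2Q_2)=m^2/(4m-2)$. Hence $\ell_m(\tau)=\min(\tau,m/2)$ and (5) holds throughout this range. Substitution gives the stated value.

Smaller counts for nearest-point rules appear in Meng et al. (2020). They rest on regularity of eigenfunction products that is uniform in the indices, which is not assumed here.

## 5 | CONCLUSION AND DISCUSSION

For tensor product splines, the random draw within each cell is an essential part of RBS. Pulling the knots toward the centers preserves the projected spacing but restores aliasing. In two dimensions, Theorems 1 and 2 give the exact cost for $m\le7$.

The results concern worst-case exponents, and do not rank the rules for a particular function or sample size. The exact exponent remains open for $p\ge3$, and for $m\ge8$ when (5) fails.

## References

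Byrenheid, G., Kämmerer, L., Ullrich, T., & Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numerische Mathematik*, 136, 993–1034.

Cai, M., Dick, J., & Goda, T. (2025). A lattice algorithm with multiple shifts for function approximation in Korobov spaces. arXiv:2511.09071.

Cook, R. L. (1986). Stochastic sampling in computer graphics. *ACM Transactions on Graphics*, 5, 51–72.

Diao, H., Ai, M., Tian, Y., & Yu, J. (2023). Efficient basis selection for smoothing splines via rotated lattices. *Stat*, 12.

Du, J., & Dick, J. (2026). A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces. arXiv:2604.01146.

Flajolet, P., Grabner, P., Kirschenhofer, P., & Prodinger, H. (1995). On Ramanujan's Q-function. *Journal of Computational and Applied Mathematics*, 58, 103–116.

Gu, C. (2013). *Smoothing spline ANOVA models*. Springer.

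Gu, C., & Kim, Y.-J. (2002). Penalized likelihood regression: general formulation and efficient approximation. *Canadian Journal of Statistics*, 30, 619–628.

He, X. (2017). Rotated sphere packing designs. *Journal of the American Statistical Association*, 112, 1612–1622.

Kämmerer, L., & Volkmer, T. (2019). Approximation of multivariate periodic functions based on sampling along multiple rank-1 lattices. *Journal of Approximation Theory*, 246, 1–27.

Krieg, D., & Ullrich, M. (2021). Function values are enough for $L_2$-approximation. *Foundations of Computational Mathematics*, 21, 1141–1151.

Lin, Y. (2000). Tensor product space ANOVA models. *Annals of Statistics*, 28, 734–755.

Meng, C., Zhang, X., Zhang, J., Zhong, W., & Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika*, 107, 723–735.

Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems*, 28.

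Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.

Wind-Andersen, E. (2026). Alias geometry and density compensation in perturbed Fourier sampling. arXiv:2611.02379.

Wu, H.-N. (2026). Perturbed QMC designs and reduced QMC strength. arXiv:2611.28831.

## SUPPLEMENTARY MATERIALS

### S1 | Standard tools

On the unit square or the quadrant $\mathbb R_+^2$, put

$$\|g\|_{a,b}^2=\sum_{i\le a,\,j\le b}\|\partial_1^i\partial_2^jg\|^2.$$

On the square, $\|g\|_{\mathcal H}^2\asymp\|g\|_{m,m}^2\asymp\|g\|^2+J(g)$. Higher-order reflection in each variable extends $g$ to the plane, boundedly in any finite set of these norms. Fourier transforms refer to this extension. Hölder's inequality gives

$$\|g\|_{a,b}\lesssim\prod_i\|g\|_{a_i,b_i}^{\theta_i} \tag{S1}$$

whenever $(a,b)=\sum_i\theta_i(a_i,b_i)$ is a convex combination. Let $\omega(k)=(1+|k_1|)(1+|k_2|)$. Cauchy–Schwarz with the weight $1+\kappa\omega^{2m}$ gives, for $0<\kappa\le1/2$,

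$$\sup_x g(x)^2\lesssim\kappa^{-1/(2m)}\log(1/\kappa)\,(\|g\|^2+\kappa\|g\|_{m,m}^2). \tag{S2}$$

Let $\mathcal G$ be the functions on $\mathbb R_+^2$ that vanish outside $[0,3/4]^2$ and have $\|g\|_{m,m}<\infty$.

**Lemma 1.** *Assume Condition 1. Uniformly over translates $L'$ of $L_0$ and axis-parallel boxes $B$ with sides at most one, $|\#(L'\cap B)-n|B||\preceq1$. Consequently, for $g\in\mathcal G$,*

$$\|g\|^2\preceq n^{-1}\sum_{z\in L'\cap\mathbb R_+^2}g(z)^2+n^{-1}\big(\|g\|_{1,0}\|g\|_{0,1}+\|g\|\,\|g\|_{1,1}\big). \tag{S3}$$

*Proof.* The dual lattice $L_0^*=\{k:k\cdot L_0\subset2\pi\mathbb Z\}$ is $2\pi\sqrt n\,\Gamma$ turned through a right angle. Its nonzero points therefore satisfy $|k_1k_2|\gtrsim n|k|^{-\varepsilon}$. Bound the indicator of $B$ above and below by indicators mollified at scale $1/n$. Poisson summation bounds the counting error by a multiple of

$$1+n\sum_{k\in L_0^*\setminus\{0\}}|k_1k_2|^{-1}(1+|k|/n)^{-1}.$$

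Consider the region $|k_1|\asymp2^i$, $|k_2|\asymp2^j$, with $r=\max(i,j)$. It contains no dual point unless $2^{i+j}\gtrsim n2^{-\varepsilon r}$. Sub-boxes of area $cn2^{-\varepsilon r}$ hold at most one dual point, so the region holds $O(2^{i+j+\varepsilon r}/n)$. There are $O(r+1)$ non-empty regions for each $r$, and the error is $O(n^{2\varepsilon})$.

For (S3), use the Koksma–Hlawka argument: sum and integrate the identity $g(x)^2=\int_{y\ge x}\partial_1\partial_2(g^2)\,dy$, and compare. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_M$ be independent vectors in a separable Hilbert space, with $|\xi_i|^2\le\rho$ and $\sum E\,\xi_i\otimes\xi_i\le I$. Put $Z_i=\xi_i\otimes\xi_i-E\,\xi_i\otimes\xi_i$. If $M\to\infty$ and $\rho\log M\to0$, then $\|\sum Z_i\|_{\rm op}\le1/2$ with probability tending to one.*

*Proof.* Consider independent centered symmetric matrices with $\|Z_i\|_{\rm op}\le\rho$ and $\sum EZ_i^2\le U$, and put $v=\|U\|_{\rm op}$. Tropp (2015, Theorem 7.7.1) gives, for $t\ge\sqrt v+\rho/3$,

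$$P\Big(\big\|\textstyle\sum Z_i\big\|_{\rm op}\ge t\Big)\le\frac{8\operatorname{tr}U}{v}\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big).$$

Take $U$ to be $\sum EZ_i^2$ plus $\rho$ times a rank-one projection. Then $\rho\le v\le2\rho$ and $\operatorname{tr}U/v\le M\rho+1$. Apply this to increasing finite-dimensional compressions. ∎

### S2 | Proof of Theorem 1(i)

Write $\ell=\ell_m(\tau)$. In this section, shrink $\delta$ by a constant factor so that the squares $c_i-[0,\delta]^2$ are disjoint and the density lower bound holds on their parts in $[0,1]^2$. Put

$$L'=L-(\delta,\delta),\qquad S=(L'+[0,\delta]^2)\cap\mathbb R_+^2,\qquad\|f\|_S^2=(n\delta^2)^{-1}\int_Sf^2.$$

**Lemma 3.** *Uniformly over $f\in\mathcal G$, $\ \|f\|\preceq n^\ell(\|f\|_S+n^{-m}\|f\|_{m,m})$.*

*Proof.* Normalize the sum in parentheses to one.

*Step 1: smoothing.* Take $\psi\in C_c^\infty(0,1/2)$ with integral one and vanishing moments of orders $1,\dots,m$. Let

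$$A_hf(x)=\int\psi(u)f(x_1+hu,x_2)\,du,$$

and define $B_h$ likewise in $x_2$. For $h\le\delta$, the function $g=(A_{h/2}-A_h)f$ satisfies

$$\|g\|\lesssim\|f\|,\quad\|g\|_{1,0}\lesssim h^{-1}\|f\|,\quad\|g\|_{0,m}\lesssim(hn)^m,\quad\|g\|_{m,m}\lesssim n^m.$$

The third bound follows from Taylor's formula. By (S1), $\|g\|_{0,1}\lesssim hn\|f\|^{1-1/m}$ and $\|g\|_{1,1}\lesssim n\|f\|^{1-1/m}$.

Average (S3) over the translates $L'+u$, $u\in[0,\delta/2]^2$. By Minkowski's inequality, the averaged lattice term is $O(\|f\|_S^2)$. Hence $\|g\|^2\preceq1+\|f\|^{2-1/m}$. Also, $\|f-A_hf\|\lesssim1$ for $h\le1/n$. Summing over dyadic $h$ gives

$$\|f-A_\delta f\|\preceq1+\|f\|^{1-1/(2m)}.$$

The same holds for $B_\delta$. Therefore $F=A_\delta B_\delta f$ satisfies $\|f\|\preceq1+\|F\|$.

*Step 2: passage to exponents.* Suppose the lemma fails. We have $\|F\|\le\|F\|_{a,b}\lesssim\delta^{-a-b}n^m$. Along a subsequence of counterexamples, all the limits

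$$\phi(a,b)=\lim\log_n\|F\|_{a,b}-(a+b)/2,\qquad a,b=0,1,\dots,$$

exist and are finite, and $\gamma=\phi(0,0)>\ell$. By (S1), $\phi$ is convex. Moreover, $\phi(m,m)\le0$ and $\phi(m,0)\le m/2$. Convexity and the bound $\phi(a,b)\le m+(a+b)\tau$ imply

$$\phi(a+1,b)\le\phi(a,b)+\tau. \tag{S4}$$

For $z\in L'\cap\mathbb R_+^2$, we have $|\partial_1^iF(z)|^2\lesssim\delta^{-2i-2}\int_{z+[0,\delta]^2}f^2$. Apply (S3) to $\partial_1^iF$ for $i\le a$ and add. With $u_a=\phi(a,0)$, this yields

$$2u_a\le\max\{2a\tau,\ u_{a+1}+\phi(a,1),\ u_a+\phi(a+1,1)\}. \tag{S5}$$

*Step 3: a recursion.* Put $t_a=u_a-u_{a-1}$, which is nondecreasing, and

$$\theta_a=(1-a/m)t_a+u_a/m.$$

For $1\le a\le m$, the point $(a,1)$ is the combination of $(m,m)$, $(a-1,0)$ and $(a,0)$ with weights $1/m$, $(m-a)/m$ and $(a-1)/m$. Thus

$$\phi(a,1)\le u_a-\theta_a. \tag{S6}$$

In particular, $\phi(1,1)\le(1-1/m)\gamma$. Then (S5) at $a=0$ forces $2\gamma\le\phi(1,0)+\phi(0,1)$. Exchanging the coordinates if necessary, we may assume $t_1\ge0$.

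At $a=m$, (S4) and (S6) bound the last two entries of (S5) by $2u_m+\tau-u_m/m$. Hence $u_m\le m\tau$. Let $s\in\{1,\dots,m\}$ be the first index with $u_s\le s\tau$.

For $1\le a<s$, (S5) and (S6) give $t_{a+1}\ge\theta_a$ or $t_{a+1}\ge\theta_{a+1}$. The second alternative says $u_a\le at_{a+1}$, and it implies the first because $t_a\le t_{a+1}$. Consequently,

$$t_{a+1}\ge(1-a/m)t_a+u_a/m,\qquad u_{a+1}=u_a+t_{a+1}.$$

Starting from $t_1\ge0$ and $u_1\ge\gamma$, induction gives, for $a\le s$,

$$t_a\ge\gamma Q_{a-1}/m,\qquad u_a\ge\gamma(P_a+aQ_{a-1}/m),\qquad\theta_a\ge\gamma Q_a/m.$$

From $u_s\le s\tau$ we obtain $\gamma\le\tau/(Q_{s-1}/m+P_s/s)$. Convexity also gives

$$m/2\ge u_m\ge u_s+(m-s)t_s=m\theta_s\ge\gamma Q_s.$$

Thus $\gamma\le\ell$, a contradiction. ∎

**Lemma 4.** *Fix $0<\varepsilon<1$ and let $\kappa=n^{-2m+(2m+1)\varepsilon}$. For $f\in\mathcal G$ and $x\in S$,*

$$f(x)^2\lesssim n^{1-\varepsilon}(\|f\|_S^2+\kappa\|f\|_{m,m}^2).$$

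*Proof.* Let $v=n^{-1+\varepsilon}$ and fix an integer $K>4m/\varepsilon$. Choose an axis-parallel square $D$ of side $\delta/(4mK)$ with a vertex at zero. Orient it so that $x+2mKD$ stays in the square of $L'+[0,\delta]^2$ containing $x$.

For $j=1,\dots,K$, draw $z_j$ independently and uniformly from

$$(L_0+D)\cap\big([0,v^{j/K}]\times[0,v^{1-j/K}]\big).$$

By Lemma 1, this set has area at least $|D|nv/2$. Take integers $0\le r_j\le2m$, not all zero. The point $x+\sum r_jz_j$ lies in $S$ and has density $O\{(nv\delta^2)^{-1}\}$. Writing $\Delta_zf=f(\cdot+z)-f$ and expanding the product, we get

$$f(x)^2\lesssim v^{-1}\|f\|_S^2+E\Big|\prod_j\Delta_{z_j}^{2m}f(x)\Big|^2.$$

If $v\omega(k)\le1$, then $\{v(1+|k_2|)/(1+|k_1|)\}^{1/2}$ lies in $[v,1]$. It is within a factor $n^{1/K}$ of some $v^{j/K}$, and for this $j$ we have $|k\cdot z_j|\le2n^{1/K}(v\omega)^{1/2}$. So the Fourier multiplier of the difference operator is $O\{n^{2m/K}\min(1,v\omega)^m\}$ for all $k$. By Cauchy–Schwarz, the expectation is at most a multiple of

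$$n^{4m/K}\|f\|_{m,m}^2\int\min(\omega^{-1},v)^{2m}\,dk\lesssim n^{4m/K}v^{2m-1}(\log n)\|f\|_{m,m}^2.$$

This is $O(v^{-1}\kappa\|f\|_{m,m}^2)$. ∎

To finish, condition on $\mathcal F$. The sets $S_i=(c_i-[0,\delta]^2)\cap[0,3/4]^2$ partition $S\cap[0,3/4]^2$. Thin the knots independently, so that the $i$-th knot is retained with constant subdensity $c\delta^{-2}$ on $S_i$ and never elsewhere.

Give $\mathcal G$ the squared norm $\|f\|_S^2+\kappa\|f\|_{m,m}^2$. Let $\xi_i$ represent $f\mapsto(cn)^{-1/2}f(x_i^*)$ if the knot is retained, and let $\xi_i=0$ otherwise. Then $\sum E\langle\xi_i,f\rangle^2=\|f\|_S^2$, and Lemma 4 gives $|\xi_i|^2\lesssim n^{-\varepsilon}$.

By Lemma 2, with probability tending to one, every $f\in\mathcal G$ vanishing at the knots has $\|f\|_S^2\le\kappa\|f\|_{m,m}^2$. Since $\varepsilon$ is arbitrary, Lemma 3 gives $\|f\|\preceq n^{\ell-m}\|f\|_{m,m}$.

A fixed smooth partition of unity splits any $f\in\mathcal H$ into four corner pieces that keep its zeros. Each piece belongs to $\mathcal G$ after a reflection, and reflections preserve Conditions 1 and 3. ∎

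### S3 | Proof of Theorem 1(ii)

We use the following scaling fact. If $O(q)$ disjoint copies of a smooth bump have width of order $q^{-1/2}$ and heights $a_i$, their sum $u$ satisfies

$$\|u\|_{\mathcal H}\lesssim q^m\Big(q^{-1}\sum a_i^2\Big)^{1/2}\asymp q^m\|u\|. \tag{S7}$$

Taking $q\asymp n$ and more bumps than knots proves the case $\tau=0$.

For $f\in C_c^\infty((0,1)^2)$, integration by parts gives

$$\langle g,f\rangle_{\mathcal H}=\int g\,\mathcal Df,\qquad\mathcal D=\prod_{j=1}^2\Big\{(-1)^m\partial_j^{2m}+\int_0^1\cdot\ dx_j\Big\}.$$

If such an $f$ has integral zero, it is orthogonal to $\mathcal N_J$. If it also vanishes at the knots, it is orthogonal to $\mathcal H_S$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_S$. This space contains the representers of evaluation at the knots, so $g-\Pi g$ vanishes there for every $g$.

**Lemma 5.** *Assume Condition 1, (5) and $\tau>0$. Fix $0<\zeta<\ell/m$ and put $W=n^{m-\ell+m\zeta}$. There is a nonrandom $f_0\in C_c^\infty((0,1)^2)$ with*

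$$\|f_0\|_{\mathcal H}=1,\qquad\sup|f_0|\preceq W^{-1},\qquad\|\mathcal Df_0\|\preceq W,$$

*such that $\|\Pi f_0\|_{\mathcal H}\preceq n^{-\zeta}$ whenever $\max_i|x_i^*-c_i|\le\delta\log n$.*

*Proof.* *Step 1: exponents.* Let $s$ attain the maximum in (4). Put $t_j=\ell Q_{j-1}/m$ for $1\le j\le s+1$, except that $t_2=\ell/m-\zeta$. Then $0=t_1<\dots<t_{s+1}\le1/2$. Define

$$d_j=t_{j+1}-t_j,\qquad\gamma_1=\ell,\qquad\gamma_{j+1}=\gamma_j-jd_j.$$

Thus $\gamma_2=\ell P_2+\zeta$, and $\gamma_j=\ell P_j-\zeta$ for $j\ge3$. For $j\le s$,

$$\gamma_1-md_1=m\zeta,\qquad\gamma_j\le md_j\quad(j\ge2), \tag{S8}$$

$$\gamma_j+st_j\le s\tau,\qquad\gamma_j-d_j-2\tau\le(m-1)\zeta. \tag{S9}$$

For the first part of (S9), note that $\gamma_j+st_j\le\gamma_s+st_s=\ell+\sum_{i\le s}t_i$. This is at most its value at $\zeta=0$, namely $\ell(P_s+sQ_{s-1}/m)\le s\tau$. The second part follows from (5) if $m\ge2$, and from $\zeta<\ell\le\tau$ if $m=1$.

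*Step 2: frequencies.* For $|t|\le1/2$, Minkowski's theorem gives a nonzero $v(t)\in L_0^*$ with $|v_1|\lesssim n^{1/2+t}$ and $|v_2|\lesssim n^{1/2-t}$. By Condition 1, both bounds are attained up to $n^{o(1)}$. Put $w_{\pm j}=v(\pm t_{j+1})$ for $0\le j\le s$, and

$$K_i=\Big(\sum_{j\le i}w_{j,1},\ -\sum_{j>i}w_{j,2}\Big),\qquad-s\le i<s.$$

These $2s$ vectors lie in one coset of $L_0^*$, since $K_i-K_{i-1}=w_i$. Write $k_j^+=K_{j-1}$ and $k_j^-=K_{-j}$ for $1\le j\le s$. Each sum has one dominant term. Hence the coordinates of $k_j^+$ have absolute values

$$n^{1/2+t_j+o(1)}\quad\text{and}\quad n^{1/2-t_{j+1}+o(1)},$$

and the same holds for $k_j^-$ with the coordinates exchanged.

*Step 3: coefficients.* Attach real coefficients $b_j^\pm$ to these frequencies, subject to the $2s-1$ equations

$$\sum b=0,\qquad\sum b\,k_1^a=\sum b\,k_2^a=0\quad(1\le a<s).$$

Here each sum runs over the $2s$ frequencies $k=(k_1,k_2)$. Normalize a nonzero solution by $\max_{j,\pm}|b_j^\pm|n^{-\gamma_j}=1$. We claim that $\max_\pm|b_1^\pm|\succeq n^\ell$.

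Suppose $|b_j^+|\succeq n^{\gamma_j}$ with $j\ge2$. Take the first-coordinate equation with $a=j-1$ and divide by $n^{a/2}$. The term of $k_i^+$ is $\preceq n^{\gamma_i+at_i}$. These exponents have increments $(a-i)d_i$, so they are largest exactly at $i=j-1$ and $i=j$. Their maximum is at least $\ell$, while the terms of the $k_i^-$ have exponents below $\ell$. Cancellation therefore requires $|b_{j-1}^+|\succeq n^{\gamma_{j-1}}$. Descending to $j=1$, and arguing symmetrically for the minus sign, proves the claim.

*Step 4: the function.* Let $T(u)=\sum b\,e^{\mathrm ik\cdot u}$. Since $T(0)=0$,

$$T(u)=T(u_1,0)+T(0,u_2)+\sum b\,(e^{\mathrm ik_1u_1}-1)(e^{\mathrm ik_2u_2}-1).$$

For $|u|\le\delta\log n$, the moment equations and (S9) give

$$|T(u)|\lesssim\sum|b|\big(|k_1u_1|^s+|k_2u_2|^s+|k_1k_2u_1u_2|\big)\preceq n^{(m-1)\zeta}.$$

Fix $\chi\in C_c^\infty((0,1)^2)$ with integral one, and let $F(x)=\chi(x)\operatorname{Re}T(x-c_1)$. Because $|T|$ is $L_0$-periodic, $|F(x_i^*)|\preceq n^{(m-1)\zeta}$ at every knot.

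Let $F_0$ be the part of $F$ coming from $k_1^\pm$. By (S8), $\|F-F_0\|_{\mathcal H}\preceq n^m$. Also,

$$\sup|F_0|\lesssim n^\ell,\qquad\|\mathcal DF_0\|\preceq n^\ell W^2,\qquad\|F_0\|_{\mathcal H}\succeq n^\ell W=n^{m+m\zeta}.$$

For the last bound, both coordinates of $k_1^\pm$ grow polynomially, so derivatives falling on $\chi$ are negligible in $\partial_1^m\partial_2^mF_0$. The four frequencies $\pm k_1^+,\pm k_1^-$ have diverging mutual distances, so their waves are asymptotically orthogonal.

Subtract $\chi\int F$ from $F$. The integral decays faster than any power of $n$, since all frequencies have length $\succeq\sqrt n$. Then remove the values at the knots by disjoint bumps of integral zero and width $cn^{-1/2}$. This is possible because $\tau>0$ keeps the knots separated, and only knots in the support of $\chi$ need a bump.

By (S7), the result is $F_0+r$ with $\|r\|_{\mathcal H}\preceq n^{m+(m-1)\zeta}$. It is orthogonal to $\mathcal H_S$, so $\Pi F_0=-\Pi r$. Take $f_0=F_0/\|F_0\|_{\mathcal H}$. ∎

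Now $f=f_0-\Pi f_0$ vanishes at the knots and has $\|f\|_{\mathcal H}\le1$. Furthermore,

$$\|f\|\,\|\mathcal Df_0\|\ge\langle f,f_0\rangle_{\mathcal H}=1-o(1).$$

Hence $e_n\succeq W^{-1}$. Since $\zeta$ can be arbitrarily small, Theorem 1(ii) follows. ∎

### S4 | Proof of Theorem 2

**Lemma 6.** *Assume Conditions 1 and 3, and let $q\le n^{1-c}$. With probability tending to one, $\mathcal H_S$ has a subspace of dimension at least $q$ on which $\|g\|_{\mathcal H}\preceq q^m\|g\|$.*

*Proof.* Put $\|g\|_*^2=n^{-1}\sum g(x_i^*)^2$. Given $\mathcal F$, the expected number of knots in a box $B$ with displacement at most $\delta\log n$ is bounded by

$$C\delta^{-2}\int_{|u|\le\delta\log n}\#\{(L+u)\cap B\}\,du\preceq1+n|B|.$$

Apply Chernoff's bound to the $O(n\log n)$ dyadic boxes of area about $1/n$. By subdivision or inclusion, every dyadic box then holds $\preceq1+n|B|$ knots.

Split $g$ into Fourier pieces $g_j$ with $1+|k_l|\asymp2^{j_l}$, $l=1,2$, and put $|j|=j_1+j_2$. Sobolev embedding on the dyadic boxes $B$ of size $2^{-j_1}\times2^{-j_2}$ gives $\sum_B\sup_B|g_j|^2\lesssim2^{|j|}\|g_j\|^2$. Hence

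$$\|g_j\|_*\preceq(1+2^{|j|}/n)^{1/2}\min(\|g\|,\ 2^{-m|j|}\|g\|_{\mathcal H}).$$

Summing separately over $2^{|j|}\le n$ and $2^{|j|}>n$ yields

$$\|g\|_*\preceq\|g\|+\|g\|^{1/4}(n^{-m}\|g\|_{\mathcal H})^{3/4}. \tag{S10}$$

Divide the square into $\lceil\sqrt q\rceil^2$ equal squares. In each, place a bump equal to one on the middle quarter, which holds $\gtrsim n/q$ knots. By (S7), any combination $u$ of the bumps satisfies $\|u\|_{\mathcal H}\lesssim q^m\|u\|_*$. The function $g=\Pi u$ has the same knot values. So $\Pi$ is injective on this span, and $\|g\|_{\mathcal H}\lesssim q^m\|g\|_*$. Then (S10) gives $\|g\|_*\preceq\|g\|$. ∎

Let $\|g\|_N^2=N^{-1}\sum g(x_i)^2$. By Lemma 2 and (S2) with $\kappa=1/N$, with probability tending to one,

$$\big|\|g\|_N^2-\Lambda(g)\big|\le\tfrac12\{\Lambda(g)+J(g)/N\}\qquad\text{for all }g\in\mathcal H. \tag{S11}$$

Choose a basis of $\mathcal H_S$ orthogonal for both $\|\cdot\|_N^2$ and $J$. Discard elements of empirical norm zero. Normalize the others by $\|g_j\|_N=1$, with $\rho_j=J(g_j)$ nondecreasing. If $\bar\eta$ is the fit to noiseless responses, then

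$$\tilde\eta-\bar\eta=\sum_j\frac{\alpha_jg_j}{1+\lambda\rho_j},\qquad\alpha_j=N^{-1}\sum_i\epsilon_ig_j(x_i). \tag{S12}$$

Conditionally, the $\alpha_j$ are centered and uncorrelated, with variance $\sigma^2/N$.

*Part (i).* By (S11), the forms $\Lambda+\lambda J$ and $\|\cdot\|_N^2+\lambda J$ are equivalent. Comparing $\bar\eta$ with $\Pi\eta_0$ in the noiseless criterion gives

$$(\Lambda+\lambda J)(\bar\eta-\eta_0)\lesssim(e_n^2+\lambda)\|\eta_0\|_{\mathcal H}^2.$$

Theorem 1(i) gives $e_n^2=o_P(\lambda)$. The noise (S12) contributes $O\{N^{-1}\sum_j(1+\lambda\rho_j)^{-1}\}$ in expectation. Bessel's inequality and (S2) give

$$\sum_j\frac{g_j(x)^2}{1+\lambda\rho_j}\lesssim\lambda^{-1/(2m)}\log N.$$

Averaging over the covariates shows that the noise contribution is $O(\lambda)$.

*Part (ii).* If $\nu<1/(2m+1)$, then (S7) supplies $\eta_0$ that is $L_2$-orthogonal to $\mathcal H_S$, with $\|\eta_0\|_{\mathcal H}=1$ and $\|\eta_0\|\gtrsim n^{-m}$. This settles that case.

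Now let $\nu>1/(2m+1)$, so that $\ell>0$, and put $r_N=N^{-2m/(2m+1)}$. For all small $\varepsilon>0$, the hypotheses allow us to choose $\zeta\in(2\varepsilon,\ell/m)$ with $W^{-2}\asymp r_Nn^{2\varepsilon}$. Take $\eta_0=f_0$ from Lemma 5.

Suppose first that $\lambda\ge r_Nn^{-2\varepsilon}$. Comparing $\bar\eta$ with zero gives $\lambda J(\bar\eta)\le\|f_0\|_N^2\preceq W^{-2}$. Unless $\|\bar\eta-f_0\|\ge1$, it follows that $\|\bar\eta\|_{\mathcal H}\preceq n^{2\varepsilon}$. In that case,

$$1=\langle f_0-\bar\eta,f_0\rangle_{\mathcal H}+\langle\bar\eta,\Pi f_0\rangle_{\mathcal H}\le\|f_0-\bar\eta\|\,\|\mathcal Df_0\|+o(1).$$

Either way, the squared bias is $\succeq r_Nn^{2\varepsilon}$.

Suppose next that $\lambda<r_Nn^{-2\varepsilon}$. Apply Lemma 6 with $q=\lceil N^{1/(2m+1)}n^{\varepsilon/(2m)}\rceil$, which is allowed for small $\varepsilon$. On its subspace $J/\Lambda\preceq n^\varepsilon/r_N$, so $J/\Lambda=o(N)$. By (S11) and the min–max principle, $\rho_q\preceq n^\varepsilon/r_N$. Thus $\lambda\rho_j\le1$ and $\Lambda(g_j)\ge1/2$ for $j\le q$. By (S12), the integrated variance is $\gtrsim q/N\ge r_Nn^{\varepsilon/(2m)}$.

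The events used do not depend on $\lambda$, which proves (ii). ∎

### S5 | Proofs of the propositions

*Proof of Proposition 1.* Let $\mathcal F$ record the cell of each covariate. By Chernoff's bound, all cell counts satisfy $N_i\asymp N/n$ with probability tending to one. Given $\mathcal F$, the cells are independent, and the covariates in $V_i$ have density $\pi_i\asymp n$. Let $H_i(t)\asymp\min(1,nt^2)$ be their probability of lying within $t$ of $c_i$. By (3), $\delta\asymp\min\{n^{-1/2},\max(\varrho,N^{-1/2})\}$.

At a point of $V_i$ at distance $t\le\varrho$ from $c_i$, the knot has density

$$\pi_i\,[1-\{1-H_i(\varrho)\}^{N_i}]/H_i(\varrho)\asymp\delta^{-2}.$$

For $t>\varrho$ the density is $N_i\pi_i\{1-H_i(t)\}^{N_i-1}$. This is $O(Ne^{-cNt^2})=O(\delta^{-2})$, and it is of order $N$ when $t\le N^{-1/2}$. Finally, a displacement exceeds $\delta\log n$ with probability at most $e^{-c\log^2n}$. ∎

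*Proof of Proposition 2.* In dimension $p$, (S2) holds with $\log^{p-1}(1/\kappa)$. Use the squared norm $\|g\|^2+n^{-2m+\varepsilon}\|g\|_{\mathcal H}^2$, and let $\xi_i$ represent $g\mapsto|V_i|^{1/2}g(x_i^*)$. Lemma 2 gives the first assertion, as in the usual argument for random knots.

For the second, we adapt the aliased pair of Byrenheid et al. (2017). Take $k\in L_0^*$ with $|k|\asymp n^{1/p}$. Write $k=k'-k''$, with $k'$ supported on the first $\lceil p/2\rceil$ coordinates and $k''$ on the others. The function

$$f(x)=e^{\mathrm ik'\cdot(x-c_1)}-e^{\mathrm ik''\cdot(x-c_1)}$$

has $\|f\|\asymp1$, $\|f\|_{\mathcal H}\lesssim n^{m\lceil p/2\rceil/p}$ and $|f(x_i^*)|\lesssim n^{-\tau}$. Remove its knot values by disjoint bumps of width $cn^{-1/p}$. The correction has $L_2$ norm $O(n^{-\tau})$ and $\mathcal H$-norm $O(n^{m-\tau})$. The real or imaginary part of the corrected function gives the bound. ∎
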